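# Beyond 1 − 1/e in Bayesian Search for Maximally-valued Exemplars

Claude

*Autonomous unpublished manuscript*

We study the choice of a batch of $K$ exemplars, with unknown and correlated binary labels, that maximizes probability of improvement or expected improvement. Wang, Yang and Frazier proved that the greedy algorithm achieves a factor $1-1/e$. We show that their theorem is the endpoint of a family of sharp bounds, whose constants rise from $1-1/e\approx0.632$ to the Hill–Kertz constant $0.745\ldots$. We then turn to models satisfying a moment condition, which we verify for their Naive Bayes model. As $K$ grows, the greedy algorithm achieves $0.745-o(1)$ of the optimal value, and greedy followed by fewer than $K^2$ exchanges achieves $1-o(1)$. The moment condition is of the best possible order unless P = NP.

## 1. Introduction

A laboratory looking for a rare molecule must often commit to a whole batch of tests before seeing any result. Wang, Yang and Frazier formulated this task as maximization of probability of improvement or expected improvement. Their Theorem 1 shows that greedy selection attains $1-1/e$ of the optimum, by the bound of Nemhauser et al. (1978) for submodular functions. Arbitrary label distributions can encode maximum coverage, so no efficient algorithm attains a larger constant on all of them unless P = NP (Feige 1998). A better guarantee must therefore use the statistical model.

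Several such guarantees are known. Kleinberg and Raghu (2015) showed that greedy is optimal for independent labels. Gittins and Harper (2001) improved the greedy bound for the probability of a union under an assumption motivated by drug screening; we know that paper only from its abstract and do not compare hypotheses. Conforti and Cornuéjols (1984) and Sviridenko et al. (2017) gave bounds in terms of curvature, which return to $1-1/e$ when an exemplar is redundant given the rest of the library.

The closest work is by Dudycz et al. (2020) and Barman et al. (2021). When each exemplar succeeds with probability $0$ or $p$ in each scenario, they obtain the optimal polynomial-time factor $(1-e^{-p})/p$ by rounding a linear program with one variable per exemplar. Such results do not transfer to the greedy algorithm: for multi-coverage, greedy stays at $1-1/e$ while the rounding factor tends to one (Fahrbach et al. 2026). They also give nothing beyond $1-1/e$ for the Naive Bayes model, whose conditional probabilities are not bounded away from one.

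In this paper, we address both gaps. Theorem 1 gives sharp improved constants for the unchanged greedy algorithm. Its limiting constant is that of the i.i.d. prophet inequality (Hill and Kertz 1982, Kertz 1986, Correa et al. 2017). Theorem 2 needs no upper bound on the conditional probabilities, and reaches a factor tending to one.

## 2. Problem Formulation

We recall the application and then fix notation.

### 2.1. Motivating application.

Wang, Yang and Frazier search for a short peptide that is a substrate of specified enzymes. Substrates are rare, and the library has about $10^{27}$ members. A linear program over this library cannot be written down, so they build the batch by repeatedly optimizing over a single peptide. Both algorithms that we analyze search the library only through this subproblem. As in their theorem, we assume that it is solved exactly.

### 2.2. General problem statement.

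Let $E$ be a finite set with $|E|>K$. Each $x\in E$ has a known cost $f(x)$ and a random label $y(x)\in\{0,1\}$. Write $f^*(S)=\min\{f(x):x\in S,\ y(x)=1\}$, with $\min\emptyset=\infty$. Given a target $b$, the objective $g$ is one of

$$\mathrm P^*(S)=\mathbb P(f^*(S)<b),\qquad \mathrm{EI}(S)=\mathbb E[(b-f^*(S))^+].$$

Put $v(x)=\mathbb 1_{f(x)<b}$ in the first case and $v(x)=(b-f(x))^+$ in the second. In both cases $g(S)=\mathbb E[\max_{x\in S}v(x)y(x)]$, with $g(\emptyset)=0$. We write

$$\mathrm{OPT}=\max_{|S|\le K}g(S),\qquad \Delta(x\mid S)=g(S\cup\{x\})-g(S).$$

## 3. Statistical model

We take the labels to be independent given a parameter $\theta$, and write $\pi_\theta(x)=\mathbb P(y(x)=1\mid\theta)$. This loses no generality, because $\theta$ may be the label vector itself.

Let $\nu$ be the product of the law of $\theta$ and Lebesgue measure on $t\in[0,\infty)$. Define the following functions of $(\theta,t)$:

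$$q(x)=\pi_\theta(x)\mathbb 1_{t<v(x)},\qquad u(S)=\prod_{x\in S}(1-q(x)).$$

Integrating the tail probability of $\max_{x\in S}v(x)y(x)$ gives

$$g(S)=\int(1-u(S))\,d\nu,\qquad \Delta(x\mid S)=\int u(S)q(x)\,d\nu\quad(x\notin S).\tag{1}$$

In particular, $g$ is nondecreasing and submodular.

Theorem 1 uses only (1). For Theorem 2 we measure the uncertainty of $\pi_\theta(x)$ on a multiplicative scale. Fix $r\in(1,2]$, and define the *dispersion* of a positive random variable $Z$ by

$$D(Z)=(\mathbb E Z^r)^{1/r}\,(\mathbb E Z^{-1/2})^2 .$$

Dispersion is unchanged by scaling, is multiplicative over independent factors, and is at least one by Jensen's inequality. We say that the model has dispersion at most $C$ if $\pi_\theta(x)>0$ almost surely and $D(\pi_\theta(x))\le C$ for every $x$.

In the Naive Bayes model of Wang, Yang and Frazier, a peptide $x$ has amino acid class $x_j$ at position $j$, and

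$$\frac{\pi_\theta(x)}{1-\pi_\theta(x)}=c\prod_j\frac{\theta_{1,j}(x_j)}{\theta_{0,j}(x_j)}.\tag{2}$$

Here $c$ is the prior odds, and the vectors $\theta_{y,j}$ have independent Dirichlet posteriors. Let $\alpha_{y,j}$ be the smallest parameter of the posterior of $\theta_{y,j}$.

**PROPOSITION 1.** *If $\alpha_{1,j}\ge1$ and $\alpha_{0,j}>r$ for all $j$, then the Naive Bayes model has dispersion at most $4e^{2V}$, where*

$$V=\sum_j\Big(\frac1{\alpha_{1,j}}+\frac1{\alpha_{0,j}-r}\Big).$$

*Proof of Proposition 1.* Let $G_a$ be a Gamma variable with shape $a$ and scale one. For $a\ge1$ we have $\mathbb EG_a^2=a(a+1)$ and $\mathbb EG_a^{-1/2}=\mathbb EG_a^{1/2}/(a-\frac12)\le\sqrt a/(a-\frac12)$. Hence

$$D(G_a)\le\Big(1+\frac1a\Big)^{1/2}\Big(1-\frac1{2a}\Big)^{-2}\le e^{2/a}.$$

For $a>r$ we have $\mathbb EG_a^{-r}=1/\mathbb EG_{a-r}^r\le(a-r)^{-r}$. Hence $D(1/G_a)\le a/(a-r)\le e^{2/(a-r)}$.

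A Dirichlet coordinate $B$ with parameter $a$, multiplied by a suitable independent Gamma variable, has the law of $G_a$. Thus $D(B)\le D(G_a)$ and $D(1/B)\le D(1/G_a)$. The odds $Z$ in (2) therefore satisfy $D(Z)\le e^{2V}$. Finally, $\pi=Z/(1+Z)$ satisfies $\pi\le\min\{1,Z\}$ and $\pi^{-1/2}\le1+Z^{-1/2}$. So $D(\pi)^{1/2}\le1+D(Z)^{1/2}\le2e^V$. □

Their prior has parameter one next to the central serine and larger parameters elsewhere. The hypothesis therefore holds for some $r$ once every class has appeared in a negative training example at those neighboring positions. The bound does not involve $|E|$ or $c$, and it improves as data accumulate.

## 4. Optimization Algorithm

The greedy algorithm starts from $S_0=\emptyset$. For $i=1,\dots,K$ it sets $S_i=S_{i-1}\cup\{e_i\}$, where

$$e_i\in\arg\max_{x\in E\setminus S_{i-1}}\Delta(x\mid S_{i-1}).\tag{3}$$

Ties are broken arbitrarily. We write $\delta_i=\Delta(e_i\mid S_{i-1})$.

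### 4.1. Lower bound of greedy algorithm

For $p\in(0,1]$, let $\psi_p$ be the piecewise linear function on $[0,\infty)$ given by

$$\psi_p(np+s)=(1-p)^n(1-s),\qquad n=0,1,2,\dots,\quad 0\le s\le p,$$

with $0^0=1$. Let $\psi_0(a)=e^{-a}$. For $p\in[0,1]$ define

$$g_p(O)=\int\Big(1-\prod_{x\in O}\psi_p(q(x))\Big)d\nu .$$

This is the objective after each probability $\pi$ is replaced by $1-\psi_p(\pi)$. Probabilities of at most $p$ are unchanged, so $g_1=g$.

For $\lambda\in[0,1]$ put $H_p(\lambda)=\inf_{a\ge0}\{\psi_p(a)+\lambda a\}$. Define $\beta_p>1$ and $\rho_p$ by

$$\int_0^1\frac{d\lambda}{\beta_p-1+H_p(\lambda)}=1,\qquad \rho_p=\frac1{\beta_p}.\tag{4}$$

Since $H_1(\lambda)=\lambda$, we have $\rho_1=1-1/e$. Since $H_0(\lambda)=\lambda-\lambda\ln\lambda$, the case $p=0$ is the equation of Kertz (1986), with $\beta_0\approx1.3415$ and $\rho_0\approx0.7454$.

**THEOREM 1.** *Let $g$ be $\mathrm P^*$ or $\mathrm{EI}$. For every model and every $K$, the greedy batch satisfies*

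$$g(S_K)\ \ge\ \rho_p\,g_p(O)\qquad\text{for all }p\in[0,1]\text{ and all }O\subseteq E\text{ with }|O|\le K.\tag{5}$$

*In particular, $g(S_K)\ge\rho_p\,\mathrm{OPT}$ whenever the members of some optimal batch have $\pi_\theta(x)\le p$ almost surely. Moreover, $\beta_0\le\beta_p\le(1-p)\beta_0+p\beta_1$, so $\rho_p>1-1/e$ for every $p<1$.*

The case $p=1$ is the theorem of Wang, Yang and Frazier, while $p=0.1$ already gives a constant above $0.73$. Proposition 2 below shows that every constant in (5) is sharp.

The proof rests on three lemmas. Lemma 1 collects scalar inequalities, Lemma 2 bounds the change of a potential during one greedy step, and Lemma 3 chooses the parameters of that potential. Fix $p$ and $O$, and drop the subscript $p$ when convenient. Set

$$h(\lambda)=\beta-1+H(\lambda),\qquad \tau(\lambda)=\int_\lambda^1\frac{dz}{h(z)}.$$

For $0\le i\le K$ put $k_i=K-|O\cap S_i|$ and

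$$a_i=\sum_{x\in O\setminus S_i}q(x),\qquad c_i=1-\prod_{x\in O\setminus S_i}\psi(q(x)),\qquad \Phi_i(\lambda)=\int u(S_i)(c_i-\lambda a_i)\,d\nu .$$

Finally, let $\gamma_i(\lambda)=1-H(\lambda)$ if $e_i\notin O$, and $\gamma_i(\lambda)=1-\lambda$ if $e_i\in O$.

**LEMMA 1.**

*(a) For $a,a'\ge0$ we have $1-a\le\psi(a)\le e^{-a}$ and $\psi(a)\psi(a')\ge\psi(a+a')$.*

*(b) $H_p$ is continuous, concave and nondecreasing, and $(1-p)H_0+pH_1\le H_p\le H_0$. Equation (4) has a unique solution.*

*(c) $h(\lambda)\tau(\lambda)\ge H(\lambda)-\lambda$ on $[0,1]$.*

**LEMMA 2.** *If $0\le\lambda'\le\lambda\le1$, then*

$$\Phi_{i-1}(\lambda')-\Phi_i(\lambda)\le\big[k_{i-1}(\lambda-\lambda')+\gamma_i(\lambda)\big]\delta_i .$$

**LEMMA 3.** *There are $0=\lambda_0\le\dots\le\lambda_K=1$ with $k_{i-1}(\lambda_i-\lambda_{i-1})+\gamma_i(\lambda_i)\le\beta$ for $i=1,\dots,K$.*

*Proof of Theorem 1.* We have $\Phi_0(0)=g_p(O)$. Lemma 1(a) gives $c_K\le1-\psi(a_K)\le a_K$, so $\Phi_K(1)\le0$. By Lemmas 2 and 3,

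$$g_p(O)\le\sum_{i=1}^K\big[\Phi_{i-1}(\lambda_{i-1})-\Phi_i(\lambda_i)\big]\le\beta\sum_{i=1}^K\delta_i=\beta\,g(S_K).$$

This proves (5). The inequality $H_p\le H_0$ gives $\beta_p\ge\beta_0$. Let $\bar\beta=(1-p)\beta_0+p\beta_1$. By Lemma 1(b) and convexity of $z\mapsto 1/z$,

$$\int_0^1\frac{d\lambda}{\bar\beta-1+H_p}\le(1-p)\int_0^1\frac{d\lambda}{\beta_0-1+H_0}+p\int_0^1\frac{d\lambda}{\beta_1-1+H_1}=1 .$$

Hence $\beta_p\le\bar\beta$. Lastly, $\beta_0<\beta_1$ because $H_0>H_1$ on $(0,1)$. □

*Proof of Lemma 1.* (a) The case $p=0$ is immediate. For $p>0$, the value $\psi(a)$ is a product of factors $1-z$ whose arguments $z\in[0,1]$ sum to $a$. This gives the first two inequalities.

For the third, write $a=np+s$ and $a'=n'p+s'$. If $s+s'\le p$, use $(1-s)(1-s')\ge1-s-s'$. Otherwise use

$$(1-s)(1-s')-(1-p)\big(1-(s+s'-p)\big)=(p-s)(p-s')\ge0 .$$

(b) $H_p$ is an infimum of nondecreasing affine functions, so it is concave and nondecreasing. Part (a) gives $0\le H_p\le H_0$. These facts imply continuity on $[0,1]$.

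For the lower bound we may assume $0<p<1$, and by piecewise linearity it suffices to consider $a=np$. The choice $n=0$ gives the value $1\ge H_0\ge H_1$. For $n\ge1$ put $z=(n-1)p/(1-p)$. Since $1-p\ge e^{-p/(1-p)}$,

$$(1-p)^n+np\lambda\ \ge\ p\lambda+(1-p)(e^{-z}+\lambda z)\ \ge\ pH_1(\lambda)+(1-p)H_0(\lambda).$$

The integral in (4) is continuous and strictly decreasing in $\beta>1$, and it tends to zero as $\beta\to\infty$. It diverges as $\beta\downarrow1$, because $\int_0^1d\lambda/H_0=\infty$. So (4) has exactly one solution.

(c) The case $\lambda=0$ is trivial. Since $h$ is concave and $h(0)>0$, we have $h(z)\le z\,h(\lambda)/\lambda$ for $z\ge\lambda>0$. Therefore

$$h(\lambda)\tau(\lambda)\ge\lambda\int_\lambda^1\frac{dz}z=H_0(\lambda)-\lambda\ge H(\lambda)-\lambda.\qquad\square$$

*Proof of Lemma 2.* The set $O\setminus S_{i-1}$ has at most $k_{i-1}$ members, and each has marginal gain at most $\delta_i$. Thus

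$$\Phi_{i-1}(\lambda')-\Phi_{i-1}(\lambda)=(\lambda-\lambda')\int u(S_{i-1})a_{i-1}\,d\nu\le k_{i-1}(\lambda-\lambda')\delta_i .$$

Write $q=q(e_i)$. Then $\Phi_{i-1}(\lambda)-\Phi_i(\lambda)=\int u(S_{i-1})\,W\,d\nu$, where

$$W=c_{i-1}-\lambda a_{i-1}-(1-q)(c_i-\lambda a_i).$$

By (1), it remains to show $W\le q\,\gamma_i(\lambda)$.

If $e_i\notin O$, then $a_{i-1}=a_i$ and $c_{i-1}=c_i\le1-\psi(a_i)$. Hence $W=q(c_i-\lambda a_i)\le q(1-H(\lambda))$.

If $e_i\in O$, then $a_{i-1}=a_i+q$ and $c_{i-1}=1-\psi(q)(1-c_i)\le q+(1-q)c_i$. Hence $W\le q-\lambda q-\lambda qa_i\le q(1-\lambda)$. □

*Proof of Lemma 3.* The function $\tau$ decreases strictly and continuously from $\tau(0)=1$ to $\tau(1)=0$. Since $k_i\ge K-i$, we can define $\lambda_i$ by $\tau(\lambda_i)=(K-i)/k_i$ for $i<K$, and set $\lambda_K=1$. Then $\lambda_0=0$, and $k_i\tau(\lambda_i)=K-i$ for all $i$. Subtracting consecutive identities gives

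$$k_{i-1}\big(\tau(\lambda_{i-1})-\tau(\lambda_i)\big)=\begin{cases}1&\text{if }e_i\notin O,\\ 1-\tau(\lambda_i)&\text{if }e_i\in O.\end{cases}$$

Both values are nonnegative, so $\lambda_{i-1}\le\lambda_i$. Since $h$ is nondecreasing,

$$\lambda_i-\lambda_{i-1}\le h(\lambda_i)\big(\tau(\lambda_{i-1})-\tau(\lambda_i)\big).$$

If $e_i\notin O$, this gives $k_{i-1}(\lambda_i-\lambda_{i-1})\le h(\lambda_i)=\beta-\gamma_i(\lambda_i)$. If $e_i\in O$, Lemma 1(c) gives

$$k_{i-1}(\lambda_i-\lambda_{i-1})\le h(\lambda_i)-h(\lambda_i)\tau(\lambda_i)\le\beta-1+\lambda_i=\beta-\gamma_i(\lambda_i).\qquad\square$$

These proofs apply to any function of the form (1), with any measure and any integrable functions $q(x)$ taking values in $[0,1]$. We use this generality twice. The first use compares greedy with random designs, such as random mutation of known substrates, under no assumption on the labels.

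**COROLLARY 1.** *Let the labels have any joint law. Let $X_1,\dots,X_K$ be i.i.d. draws from any distribution on $E$, independent of the labels. Then*

$$g(S_K)\ge\rho_0\,\frac K{K+1}\,\mathbb E\,g(\{X_1,\dots,X_K\}).$$

*Proof of Corollary 1.* Take $\theta$ to be the label vector, so that $q(x)\in\{0,1\}$. Add $K$ artificial exemplars, each with the function $\bar q=\sum_x\mathbb P(X_1=x)q(x)$. Since $u(S)q(x)=0$ for $x\in S$, the marginal gain of an artificial exemplar is an average of marginal gains of real ones. The original run is therefore still a greedy run.

With $a=K\bar q$, Theorem 1 gives $g(S_K)\ge\rho_0\int(1-e^{-a})\,d\nu$. The random design has expected value $\int(1-(1-\bar q)^K)\,d\nu$. The claim follows from

$$(1-\bar q)^K\ge e^{-a}(1-\bar q^2)^K\ge e^{-a}(1-a^2/K)$$

and $a^2e^{-a}\le1-e^{-a}$. □

### 4.2. Lower bound under bounded dispersion

Suppose now that the model has dispersion at most $C$, and put

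$$\kappa=\frac{C}{K^{1-1/r}},\qquad \eta=\kappa^{1/5},\qquad m=\min\{K,\lceil\eta K\rceil\}.$$

Algorithm 1 keeps the first $m$ greedy choices and improves the others by exchanges. Exchange heuristics are classical, but for general submodular functions a local optimum is only guaranteed a factor of about $1/2$ (Nemhauser et al. 1978).

**Algorithm 1** *(Greedy with exchanges)*

**Require:** $K$, $m$, and a solver for (3)

1. Compute the greedy sets $S_m$ and $S_K$, and set $S\leftarrow S_K$. If $m=K$, return $S$.
2. Find $x\in E\setminus S$ maximizing $\Delta(x\mid S)$.
3. Find $z\in S\setminus S_m$ minimizing $\Delta(z\mid S\setminus\{z\})$.
4. If $\Delta(x\mid S)\le\Delta(z\mid S\setminus\{z\})+g(S)/K^2$, return $S$.
5. Set $S\leftarrow(S\setminus\{z\})\cup\{x\}$ and go to line 2.

**THEOREM 2.** *Let $g$ be $\mathrm P^*$ or $\mathrm{EI}$, and let the model have dispersion at most $C$.*

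*(a) The greedy batch satisfies $g(S_K)\ge(\rho_0-5\kappa^{1/5})\,\mathrm{OPT}$.*

*(b) Algorithm 1 makes fewer than $K^2$ exchanges. Its output satisfies $g(S)\ge g(S_K)$ and*

$$g(S)\ge(1-8\kappa^{1/5})\,\mathrm{OPT}.$$

We use two lemmas. Lemma 4 shows that, after $m$ greedy steps, the squared probabilities of the remaining exemplars contribute little. Lemma 5 shows that these squares are the only obstacle to optimality of a local optimum. It uses the usual Poisson approximation of $1-q$ by $e^{-q}$. Define the residual measure by $d\nu'=u(S_m)\,d\nu$.

**LEMMA 4.** *If $\mathrm{OPT}=1$ and $\eta<1/5$, then every $Z\subseteq E\setminus S_m$ satisfies*

$$\int\min\Big\{1,\sum_{x\in Z}q(x)^2\Big\}\,d\nu'\le\Big(3+\frac{|Z|}K\Big)\eta .$$

**LEMMA 5.** *For $R,O\subseteq E$, let $A=R\setminus O$ and $B=O\setminus R$. Then, pointwise,*

$$u(R)-u(O)\le\sum_{x\in B}u(R)q(x)-\sum_{z\in A}u(R\setminus\{z\})q(z)+\min\Big\{1,\sum_{x\in A\cup B}q(x)^2\Big\}.$$

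*Proof of Theorem 2.* The case $\mathrm{OPT}=0$ is trivial, so rescale $v$ to make $\mathrm{OPT}=1$. By submodularity, each exchange multiplies $g(S)$ by more than $1+K^{-2}$. Since $g(S_K)\ge1-1/e>1/2$ and $(1+K^{-2})^{K^2}\ge2$, there are fewer than $K^2$ exchanges.

Both approximation bounds are trivial unless $\eta<1/5$, so assume this. As $C\ge1$, we have $\eta\ge1/K$, and hence $m\le2\eta K<K$. For $R\subseteq E\setminus S_m$ define

$$g'(R)=g(S_m\cup R)-g(S_m)=\int(1-u(R))\,d\nu'.$$

An optimal batch $O^*$ has $g'(O^*\setminus S_m)\ge1-g(S_m)$. If $O^*\setminus S_m$ has at most $K-m$ members, enlarge it to that size. Otherwise, by submodularity, a uniformly random subset of size $K-m$ retains at least the fraction $1-m/K$ of its value in expectation. In either case there is $O\subseteq E\setminus S_m$ with

$$|O|=K-m,\qquad g'(O)\ge1-g(S_m)-2\eta.\tag{6}$$

(a) Since $0\le e^{-q}-(1-q)\le q^2$, replacing one factor at a time gives, for any set $Z$,

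$$\prod_{x\in Z}e^{-q(x)}-u(Z)\le\min\Big\{1,\sum_{x\in Z}q(x)^2\Big\}.\tag{7}$$

The last $K-m$ greedy steps form a greedy run for $g'$. Apply Theorem 1 to this run with $p=0$, and then use (7) and Lemma 4. This gives $g'(S_K\setminus S_m)\ge\rho_0(g'(O)-4\eta)$. By (6),

$$g(S_K)\ge g(S_m)+\rho_0\big(1-g(S_m)-6\eta\big)\ge\rho_0-5\eta .$$

(b) Let $S$ be the output and $R=S\setminus S_m$. In Lemma 5 we then have $|A|=|B|\le K$. Integrating that lemma against $\nu'$ and applying Lemma 4 gives

$$g'(O)-g'(R)\le\sum_{x\in B}\Delta(x\mid S)-\sum_{z\in A}\Delta(z\mid S\setminus\{z\})+5\eta .$$

By the stopping rule, the difference of the two sums is at most $1/K\le\eta$. With (6), we obtain $g(S)=g(S_m)+g'(R)\ge1-8\eta$. □

*Proof of Lemma 4.* For $x\notin S_m$ and $i\le m$ we have $\Delta(x\mid S_m)\le\Delta(x\mid S_{i-1})\le\delta_i$. Averaging over $i$ gives

$$\Delta(x\mid S_m)\le\frac1m\le\frac1{\eta K}.\tag{8}$$

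Let $w(t)$ be the expectation of $u(S_m)$ over $\theta$ at level $t$. This function is nondecreasing and equals one for large $t$. Put $t_0=\inf\{t\ge0:w(t)\ge\eta\}$. Then $(1-\eta)t_0\le g(S_m)\le1$, so

$$\nu'\{t\le t_0+\eta\}\le\eta t_0+\eta\le3\eta .$$

Since $\nu'\le\nu$, it now suffices to prove

$$\int_{t>t_0+\eta}q(x)^2\,d\nu\le\frac\eta K\qquad\text{for each }x\notin S_m.\tag{9}$$

Let $\ell=v(x)-t_0$. The integral vanishes unless $\ell>\eta$, so assume this. Write $\pi=\pi_\theta(x)$, $u=u(S_m)$ and $\mu=(\mathbb E\pi^{-1/2})^{-2}$. At each level $t>t_0$, Hölder's inequality gives

$$\eta\le\mathbb Eu\le(\mathbb E[u\pi])^{1/3}\,(\mathbb E[u\pi^{-1/2}])^{2/3}.$$

As $u\le1$, it follows that $\mathbb E[u\pi]\ge\eta^3\mu$. Integrating over $t_0<t<v(x)$ and using (8) gives $\ell\mu\le1/(\eta^4K)$.

The dispersion bound gives $\mathbb E\pi^2\le\mathbb E\pi^r\le(C\mu)^r$. Since $C^r=\eta^{5r}K^{r-1}$, the integral in (9) is at most

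$$\ell(C\mu)^r=C^r(\ell\mu)^r\ell^{1-r}\le\frac{C^r\eta^{1-r}}{\eta^{4r}K^r}=\frac\eta K.\qquad\square$$

*Proof of Lemma 5.* Let $\sigma_A=\sum_{z\in A}q(z)$, $\sigma_B=\sum_{x\in B}q(x)$, and

$$X=u(R)-u(O)-u(R)\sigma_B+\sum_{z\in A}u(R\setminus\{z\})q(z).$$

We must show $X\le1$ and $X\le\sum_{x\in A\cup B}q(x)^2$.

First, $X\le u(R)+\sum_{z\in R}u(R\setminus\{z\})q(z)$. The right side is the probability of at most one success among independent trials, so $X\le1$.

Second, $u(O)=u(R\cap O)u(B)$ and $u(R\cap O)\ge u(R)e^{\sigma_A}$. By (7),

$$u(O)\ge u(R)e^{\sigma_A-\sigma_B}-\sum_{x\in B}q(x)^2\ge u(R)(1+\sigma_A-\sigma_B)-\sum_{x\in B}q(x)^2 .$$

Also $u(R\setminus\{z\})q(z)\le u(R)q(z)+q(z)^2$ for $z\in A$. Substituting these two estimates into $X$ gives the second bound. □

We now return to the peptide model.

**COROLLARY 2.** *Fix $r$ and an upper bound on $V$ in Proposition 1. As $K\to\infty$, the greedy algorithm achieves a factor $\rho_0-o(1)$ and Algorithm 1 achieves a factor $1-o(1)$. Both limits are uniform over the library, peptide length, prior odds, costs and target. For each fixed $\varepsilon>0$ and all $K$, a factor $1-\varepsilon$ can be achieved with a number of evaluations of $g$ polynomial in $|E|$.*

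*Proof of Corollary 2.* Apply Theorem 2 with $C=4e^{2V}$. If $K^{1-1/r}\ge C(8/\varepsilon)^5$, Algorithm 1 achieves $1-\varepsilon$ with $O(K^2|E|)$ evaluations. Otherwise $K$ is bounded by a constant, and we enumerate all batches. □

## 5. Worst-case Performance

### 5.1. Greedy Algorithm

We first show that the constants of Theorem 1 are exact.

**PROPOSITION 2.** *For each $p\in[0,1]$ and either objective, (5) fails if $\rho_p$ is replaced by a larger constant independent of $K$. For $p>0$, it fails even for batches $O$ whose members have $\pi_\theta(x)\le p$.*

*Proof of Proposition 2.* Take $f\equiv0$ and $b=1$, so that $\mathrm P^*=\mathrm{EI}$. First let $p>0$. Define $\lambda_i$ by $\tau(\lambda_i)=1-i/K$ for $0\le i\le K$. Monotonicity of $h$ gives

$$h(\lambda_{i-1})\le K(\lambda_i-\lambda_{i-1})\le\beta.\tag{10}$$

For $i\ge1$ choose an integer $n_i\ge0$ with $H(\lambda_i)=(1-p)^{n_i}+\lambda_in_ip$. Since $H\le H_0$ and $\lambda_i\ge(\beta-1)/K$, we have $n_ip\le1-\ln\lambda_i=O(\log K)$. So $n_i<K$ for large $K$. Put $d_1=1$, $d_{i+1}=d_i(1-n_ip/K)$ for $i\le K$, and $n_{K+1}=1$.

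Let $E$ consist of $e_1,\dots,e_K$ and a set $O$ of $K$ further exemplars. The parameter $\theta$ selects a scenario $i\in\{1,\dots,K+1\}$ and then a uniformly random subset of $O$ of size $n_i$.

- Scenario $i\le K$ has weight $d_i$, and scenario $K+1$ has weight $Kd_{K+1}/p$. We omit the normalizing constant, which does not affect ratios.
- Members of the selected subset have $\pi_\theta=p$.
- In scenario $i\le K$ we have $\pi_\theta(e_i)=1$. All other probabilities are zero.

After $e_1,\dots,e_{i-1}$ have been chosen, each $e_j$ with $j\ge i$ has gain $d_j\le d_i$. Each member of $O$ has gain

$$\sum_{j=i}^K\frac{d_jn_jp}K+d_{K+1}=d_i .$$

Thus $e_1,\dots,e_K$ is a greedy run, with value $\sum_{i\le K}d_i$. (An arbitrarily small decrease of the probabilities on $O$ forces this batch under any tie-breaking.)

Using $d_in_ip=K(d_i-d_{i+1})$ and summation by parts,

$$\begin{aligned}g(O)&=\sum_{i=1}^Kd_i\big[1-H(\lambda_i)+\lambda_in_ip\big]+Kd_{K+1}\\&=\sum_{i=1}^Kd_i\big[1-H(\lambda_i)+K(\lambda_i-\lambda_{i-1})\big]\\&\ge\sum_{i=1}^Kd_i\big[\beta-H(\lambda_i)+H(\lambda_{i-1})\big],\end{aligned}$$

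where the last line uses (10). By (10) and uniform continuity of $H$, this is $(\beta-o(1))\,g(S_K)$ as $K\to\infty$. Since $g_p(O)=g(O)$, the claim follows for $p>0$.

The same instances handle the endpoint zero. For $0<p<1$, concavity gives

$$1-(1-p)^n\le1-e^{-np/(1-p)}\le\frac{1-e^{-np}}{1-p}.$$

As $\beta_p\ge\beta_0$, it follows that $g_0(O)\ge(1-p)(\beta_0-o(1))\,g(S_K)$. Let $K\to\infty$ and then $p\to0$. □

### 5.2. Dependence on dispersion

The factor in Theorem 2(b) tends to one as $\kappa\to0$. We now show that the best efficient factor falls back to $1-1/e$ as $\kappa\to\infty$. The transition therefore occurs at dispersion of order $K^{1-1/r}$.

**PROPOSITION 3.** *For each $\varepsilon\in(0,1/10)$ and either objective, it is NP-hard to achieve a factor larger than $1-1/e+2\varepsilon$ on explicitly given models with $\kappa\le2/\varepsilon$.*

*Proof of Proposition 3.* We use the following result of Feige (1998, Theorem 5.3 and its proof; see also Barman et al. 2021, Section 3.2). Given $K$ and a family of subsets of a finite set $U$, each of size $|U|/K$, it is NP-hard to distinguish two cases:

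- some $K$ of the subsets cover $U$;
- no $K$ of them cover more than $(1-1/e+\varepsilon)|U|$ points.

Let $E$ be this family, with $f\equiv0$ and $b=1$. Let $\theta$ be uniform on $U$. Set $\pi_\theta(x)=1$ if $\theta\in x$, and $\pi_\theta(x)=\varepsilon/K$ otherwise.

For $|S|\le K$, the value $g(S)$ exceeds the covered fraction of $U$ by an amount in $[0,\varepsilon]$. So $\mathrm{OPT}=1$ in the first case and $\mathrm{OPT}\le1-1/e+2\varepsilon$ in the second. Finally, $(\mathbb E\pi^r)^{1/r}\le2K^{-1/r}$ and $(\mathbb E\pi^{-1/2})^2\le K/\varepsilon$. We may therefore take $C=2K^{1-1/r}/\varepsilon$. □

## 6. Conclusion

We extended the $1-1/e$ guarantee for probability of improvement and expected improvement to a sharp family of bounds ending at $0.745\ldots$. For Naive Bayes posteriors with bounded $V$, we showed that greedy guarantees this larger factor in the limit of large batches, and that exchanges make the batch asymptotically optimal.

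Theorem 1 applies at every batch size. The constants in Theorem 2 are not optimized, and they are too large to be informative for batches of a few hundred. We do not claim that $\rho_0$ is sharp in Theorem 2(a), or when every exemplar in $E$ has small conditional probability, because Proposition 2 uses probabilities equal to one outside $O$. We leave the exact greedy factor in those settings open.

## References

Barman, S., Fawzi, O., and Fermé, P. (2021). Tight approximation guarantees for concave coverage problems. *STACS 2021*. arXiv:2010.00970.

Conforti, M. and Cornuéjols, G. (1984). Submodular set functions, matroids and the greedy algorithm: tight worst-case bounds and some generalizations of the Rado–Edmonds theorem. *Discrete Applied Mathematics*, 7(3):251–274.

Correa, J., Foncea, P., Hoeksma, R., Oosterwijk, T., and Vredeveld, T. (2017). Posted price mechanisms for a random stream of customers. *ACM Conference on Economics and Computation*.

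Dudycz, S., Manurangsi, P., Marcinkowski, J., and Sornat, K. (2020). Tight approximation for proportional approval voting. *IJCAI 2020*.

Fahrbach, M., Liaee, M., and Zadimoghaddam, M. (2026). Accelerated relax-and-round for concave coverage problems. arXiv:2605.06900.

Feige, U. (1998). A threshold of ln n for approximating set cover. *Journal of the ACM*, 45(4):634–652.

Gittins, J. and Harper, G. (2001). Bounds on the performance of a greedy algorithm for probabilities. *Mathematics of Operations Research*, 26(2). doi:10.1287/moor.26.2.313.10550.

Hill, T. P. and Kertz, R. P. (1982). Comparisons of stop rule and supremum expectations of i.i.d. random variables. *Annals of Probability*, 10(2):336–345.

Kertz, R. P. (1986). Stop rule and supremum expectations of i.i.d. random variables: a complete comparison by conjugate duality. *Journal of Multivariate Analysis*, 19(1):88–112.

Kleinberg, J. and Raghu, M. (2015). Team performance with test scores. arXiv:1506.00147.

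Nemhauser, G. L., Wolsey, L. A., and Fisher, M. L. (1978). An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 14:265–294.

Sviridenko, M., Vondrák, J., and Ward, J. (2017). Optimal approximation for submodular and supermodular optimization with bounded curvature. *Mathematics of Operations Research*, 42(4):1197–1218.

Wang, J., Yang, P., and Frazier, P. I. Bayesian active learning for finding maximally-valued exemplars. Manuscript, Cornell University.
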